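\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathbb G}
\newcommand{\m}{\mathfrak m}
\newcommand{\K}{\mathcal K}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\qedwhite}{\hfill$\Box$}

\begin{document}
\title{The Error Exponent for Approximating Contractive Control-Affine Systems by Cascades of LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contractive system responds to a periodic excitation with a unique periodic trajectory, which is rarely known explicitly. We ask how accurately this response can be reproduced, uniformly over all periodic excitations bounded by one, by a cascade of $L$ stable LTI systems of order $N$ joined by continuous static maps. We determine the error exponent for every smooth control-affine system that is contractive on a compact and convex state-space, and for every fixed $L$. The smallest error is $N^{-\nu_L+o(1)}$, where $\nu_L$ is the least weight of a Lie bracket, from an explicit list, that affects the output. If there is no such bracket, the error decays faster than any power of $N$. No controllability, observability or genericity assumption is needed. When finite, $\nu_L$ is an integer that more than doubles with each added layer. We compute exponents for several models from systems biology.
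\end{abstract}

\section{Introduction}

In a contractive system all trajectories converge to one another exponentially~\cite{LS}. Under a periodic excitation they therefore converge to a single periodic trajectory~\cite{RBS}. This gives a nonlinear counterpart of the frequency response~\cite{Pavlov}, but no formula for it.

Margaliot and Coogan~\cite{MC}, building on~\cite{Botner}, proposed to approximate the periodic trajectory by that of a linear time-invariant (LTI) system, and derived error bounds. They showed that for an additive sinusoidal input the error of the linearization is $o(1/\omega)$ at high frequencies. They also pointed out a tradeoff: a model simple enough to be solved may be inaccurate, and an accurate model may be impossible to solve. Our purpose is to quantify this tradeoff.

A natural class of solvable models consists of LTI blocks and static maps connected without feedback, since their periodic responses are computed by successive convolutions. We call such a model a \emph{cascade}. Its \emph{depth} is the number of LTI blocks that are traversed in series. Wiener, Hammerstein and Wiener--Hammerstein models~\cite{ST} are cascades, and so are deep time-invariant state-space models~\cite{S4}.

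Boyd and Chua~\cite{BC} proved that depth one suffices to approximate any operator with fading memory. Upper bounds for related architectures appear in~\cite{HR,GGO}, and entropy bounds for whole classes of systems in~\cite{PHB}. The link between cascades and solvable Lie algebras goes back to Krener~\cite{Krener}. The closest work is that of Heo et al.~\cite{Heo}. For dynamics that are affine in the state, they relate depth to derived length, prove an obstruction for one layer, and obtain an error $O(\epsilon^{2^L})$ with $L$ layers on a short time interval of size $\epsilon$. For discrete tasks at finite precision, limitations of multi-layer models are proved in~\cite{Shak,Zubic}. These results do not determine the optimal error for a given nonlinear system as a function of the orders of the blocks.

Here we find the exponent of this error for every smooth, contractive, control-affine system and every fixed depth. The error is measured over all time and over all periodic excitations bounded by one. The Lie algebra of the system may be solvable or not, and may have infinite dimension. The layers may have different orders, and the lower bound allows arbitrary continuous static maps. The exponent depends on the system through a weighted list of Lie brackets in which the drift takes part. For example, with one LTI block of order $N$ the optimal error is $N^{-2+o(1)}$ for the two-site ribosome flow model in~\cite{MC}, and $N^{-4+o(1)}$ for the transcriptional module studied there. For $\dot x=2-x^2+u$ the exponents at depths $1,2,3$ are $2,10,34$.

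The proofs draw on several known ideas. These are iterated averaging~\cite{SVM}, iterated integrals of the input~\cite{Fliess,GK}, norms defined by weighted brackets~\cite{NSW}, and the use of the Borsuk--Ulam theorem for lower bounds~\cite{DHM}. That non-commutativity limits what linear measurements of the input can achieve is familiar from stochastic numerics~\cite{CC}. That a linear layer summarizes each time block separately is also used in~\cite{Zubic}.

The next section sets up the problem. Section~\ref{sec:main} states the main result, with consequences and examples. Section~\ref{sec:norms} introduces the norms used in the proof. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and the last section discusses what remains open.

\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=F(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad y=H(x).
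\end{equation}
An \emph{excitation} is a piecewise continuous function $u:\R\to U:=[-1,1]^m$. We assume throughout that the $f_i$ and $H$ are $C^\infty$ near a compact and convex set $\Omega\subset\R^n$, that $\Omega$ is forward invariant for every excitation, and that for the matrix measure $\mu$ induced by some norm,
\begin{equation}\label{eq:contr}
\mu\Big(\frac{\partial F}{\partial x}(x,u)\Big)\le-\eta<0\qquad\text{for all }x\in\Omega,\ u\in U.
\end{equation}
Each excitation then has a unique solution $\gamma_u:\R\to\Omega$. It attracts all other solutions, and it is periodic if $u$ is.

Let $\mathcal R:=\{\gamma_u(0): u\text{ an excitation}\}$. This set is forward invariant. Let $\mathcal O$ be the set of functions $H\circ\varphi$, where $\varphi$ is the flow map of~\eqref{eq:sys} for some excitation over some duration $\tau\ge0$. We let vector fields act on functions by differentiation. A smooth vector field $W$ is called \emph{active} if $(W\vartheta)(x)\ne0$ for some $\vartheta\in\mathcal O$ and $x\in\mathcal R$. When $H(x)=x$, this just means that $W$ does not vanish identically on $\mathcal R$.

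\begin{Lemma}\label{lem:basic}
(a) If $\vartheta\in\mathcal O$ has duration $\tau$, its derivatives of order $j\ge1$ are bounded on $\Omega$ by $C_je^{-\eta\tau}$, with $C_j$ independent of $\vartheta$.

(b) If $W$ is inactive, then $Wf_{j_1}\cdots f_{j_k}\vartheta=0$ on $\mathcal R$ for all $\vartheta\in\mathcal O$ and all indices. Moreover, every $[f_j,W]$ is inactive.
\end{Lemma}

\begin{proof}
(a) The first derivative of the flow solves a linear system with contraction rate $\eta$. Each higher derivative solves the same system, with zero initial condition and a forcing made of products of at least two lower derivatives. By induction this forcing is $O(e^{-2\eta t})$, so variation of constants gives the bound $O(e^{-\eta t})$.

(b) Composing $\vartheta$ with the flows of $k$ constant inputs, for times $t_1,\dots,t_k\ge0$, gives another element of $\mathcal O$. Differentiate in each $t_i$ at zero, and note that the fields $F(\cdot,u)$, $u\in U$, span $f_0,\dots,f_m$. This proves the first claim. Forward invariance of $\mathcal R$ similarly gives $f_jW\vartheta=0$ on $\mathcal R$, and the second claim follows.
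\end{proof}

Thus the inactive elements of the Lie algebra generated by $f_0,\dots,f_m$ form an ideal.

A \emph{cascade of depth $L$} is a system
\begin{equation}\label{eq:casc}
\dot z_\ell=A_\ell z_\ell+\phi_\ell(u,z_1,\dots,z_{\ell-1}),\quad \ell=1,\dots,L,
\qquad \kappa=\phi_{L+1}(u,z_1,\dots,z_L),
\end{equation}
with Hurwitz matrices $A_\ell$ and continuous maps $\phi_\ell$. It has a unique bounded solution on $\R$ for each excitation. Denote the corresponding output by $\kappa_u$. We study
\begin{equation}\label{eq:E}
E(N_1,\dots,N_L):=\inf\ \sup_{u\text{ periodic}}\ \sup_{t}\,|H(\gamma_u(t))-\kappa_u(t)|,
\end{equation}
where the infimum is over cascades with $\dim z_\ell\le N_\ell$, and all periods are allowed.

The supremum does not change if it is taken over all excitations. Indeed, let $u_T$ be the periodic extension of $u|_{[-T,T)}$. As $T\to\infty$, contraction gives $\gamma_{u_T}(t)\to\gamma_u(t)$. Dominated convergence, applied layer by layer, gives $\kappa_{u_T}(t)\to\kappa_u(t)$.

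\section{The error exponent}\label{sec:main}

Fix $L\ge1$ and positive numbers $a=(a_1,\dots,a_L)$. Layer $\ell$ will have order at most $N^{a_\ell}$. Put $\sigma_\ell:=a_{\ell+1}+\dots+a_L$, so that $\sigma_L=0$. We build formal \emph{brackets} in the letters $e_0,\dots,e_m$, each with a \emph{level} in $\{0,\dots,L\}$ and a \emph{weight} $w$, by three rules.
\begin{enumerate}
\item[(R1)] The letters $e_1,\dots,e_m$ have level $0$ and weight $\sigma_0$.
\item[(R2)] If $b,b'$ have level $\ell-1$, then $[b,b']$ has level $\ell$ and weight $w(b)+w(b')-a_\ell$.
\item[(R3)] If $b$ has level $\ell$ and $0\le j\le m$, then $[e_j,b]$ has level $\ell$ and weight $w(b)+\sigma_\ell$.
\end{enumerate}
A bracket is always taken together with the rules that produced it. Its degree $\deg b$ is its number of letters. Substituting $f_j$ for $e_j$ gives a vector field $f_b$, and $b$ is called active if $f_b$ is. Define
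\[
\nu(a):=\min\{w(b): b\text{ is an active bracket of level }L\},\qquad \min\emptyset:=\infty .
\]
For a bracket of level $L$ we have $w(b)=\sum_\ell a_\ell(n_\ell-2^{L-\ell})$, where $n_\ell\ge2^L$ counts the letters that entered at levels below $\ell$. Hence a finite minimum is attained and is positive.

\begin{Theorem}\label{thm:main}
Consider the smooth control-affine system~\eqref{eq:sys}, satisfying~\eqref{eq:contr} on a compact, convex and forward invariant set. For every $L\ge1$ and all $a_1,\dots,a_L>0$,
\[
\lim_{N\to\infty}\frac{-\log E(N^{a_1},\dots,N^{a_L})}{\log N}=\nu(a).
\]
When $\nu(a)=\infty$, this means that the error is $O(N^{-A})$ for every $A$.
\end{Theorem}

The weights reflect a hierarchy of time scales $N^{-\sigma_0}\ll\dots\ll N^{-\sigma_L}=1$. Rule (R1) gives the effect of a pulse on the shortest scale. Rule (R2) gives the effect of about $N^{a_\ell}$ commutators, which is more than layer $\ell$ can follow. Rule (R3) accounts for the motion of the system during one time step. The proof is in Sections~\ref{sec:norms}--\ref{sec:lower}.

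For layers of equal order, write $\nu_L:=\nu(1,\dots,1)$.

\begin{Corollary}\label{cor:depth}
Under the hypotheses of Theorem~\ref{thm:main}, $\nu_L$ is a positive integer or $\infty$, and
\[
\nu_{L+1}\ge2\nu_L+2^{L+1}-1 .
\]
In particular, $\nu_L\ge(L-1)2^L+1$. Let $\mathfrak i$ be the ideal generated by $f_1,\dots,f_m$ in the Lie algebra of the system. Then $\nu_L=\infty$ if and only if the $L$th derived algebra of $\mathfrak i$ contains no active field.
\end{Corollary}

\begin{proof}
An active bracket of level $L+1$ is built from two brackets of level $L$, and both are active by Lemma~\ref{lem:basic}(b). Passing from depth $L$ to depth $L+1$ raises each of $\sigma_0,\dots,\sigma_L$ by one. It therefore raises the weight of each of the two brackets by its degree, which is at least $2^L$. This gives the recursive inequality, and $\nu_1\ge1$ gives the explicit one. Finally, the fields $f_b$ of level $\ell$ span the $\ell$th derived algebra of $\mathfrak i$.
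\end{proof}

\begin{Corollary}\label{cor:one}
Suppose in addition that $m=1$. Then $\nu_1=2k$, where $k\in\{1,2,\dots,\infty\}$ is the least index for which $[\ad_{f_0}^{k-1}f_1,\ad_{f_0}^kf_1]$ is active.
\end{Corollary}

These are the brackets that also govern quadratic obstructions to controllability~\cite{BM}.

\begin{proof}
Let $b_i:=\ad_{e_0}^ie_1$, and let $s$ be the least $i+j$ for which $[b_i,b_j]$ is active. This bracket has weight $i+j+1$. A bracket of level $0$ other than the $b_i$ contains some $[b_0,b_i]$, so if it is active its degree is at least $s+2$. Hence $\nu_1=s+1$. Suppose that $s$ is finite. The identity $[e_0,[b_i,b_j]]=[b_{i+1},b_j]+[b_i,b_{j+1}]$ shows that all the $[b_i,b_{s-i}]$ agree up to sign, modulo inactive fields. If $s$ were even, one of them would be zero. So $s=2k-1$.
\end{proof}

In the following examples $H(x)=x$. Contraction in the first two is verified in~\cite{MC}.

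\begin{Example}
Consider the two-site ribosome flow model with $\lambda_0>1$ and $\lambda_1,\lambda_2>0$:
\[
\dot x_1=(\lambda_0+u)(1-x_1)-\lambda_1x_1(1-x_2),\qquad \dot x_2=\lambda_1x_1(1-x_2)-\lambda_2x_2 .
\]
Here $[f_1,[f_1,f_0]]=-\lambda_1(1-x_2)\big(\partial_{x_1}+(1-x_1)\partial_{x_2}\big)$. This is nonzero at the unforced equilibrium, so $\nu_1=2$.\qedwhite
\end{Example}

\begin{Example}
Consider the transcriptional module with positive parameters and activation $1+u$:
\[
\dot x_1=1+u-\delta x_1+k_1x_2-k_2(e_T-x_2)x_1,\qquad \dot x_2=-k_1x_2+k_2(e_T-x_2)x_1 .
\]
In the coordinates $s=x_1+x_2$, $z=e_T-x_2$ we have $f_1=\partial_s$ and $W:=[f_0,f_1]=\delta\partial_s+k_2z\partial_z$. Thus $[f_1,W]=0$, whereas
\[
[W,[W,f_0]]=k_2^2\big(-\delta z\,\partial_s+(k_1e_T-k_2z^2)\,\partial_z\big)
\]
vanishes nowhere. Hence $\nu_1=4$ for all parameter values.\qedwhite
\end{Example}

\begin{Example}
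Let $\dot x_1=-x_1+u$, $\dot x_i=-x_i+x_{i-1}$ for $2\le i\le k$, and $\dot x_{k+1}=-x_{k+1}+x_k^2$. This is contractive on $[-1,1]^{k+1}$ in a scaled $\ell_\infty$ norm. The fields $\ad_{f_0}^if_1$ are constant for $i<k$, and $[\ad_{f_0}^{k-1}f_1,\ad_{f_0}^kf_1]=-2\partial_{x_{k+1}}$. So $\nu_1=2k$, and every even exponent occurs. The system is itself a cascade of depth two, so $\nu_2=\infty$.\qedwhite
\end{Example}

\begin{Example}
Consider $\dot x=2-x^2+u$ on $\Omega=[1,\sqrt3]$. Define $w_0:=\sigma_0$ and $w_{\ell+1}:=2w_\ell+\sigma_{\ell+1}$. We claim that if $b$ has level $\ell$ and $f_b$ is a nonzero polynomial of degree $i$, then $w(b)\ge w_\ell+i\sigma_\ell$. This follows by induction: (R3) raises the polynomial degree by at most one, and (R2) maps degrees $i,i'$ to at most $i+i'-1$. The brackets $b^0=e_1$, $b^{\ell+1}=[b^\ell,[e_0,b^\ell]]$ have weight $w_\ell$ and give nonzero constant fields. Hence
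\[
\nu(a)=\sum_{\ell=0}^{L-1}2^{L-\ell}\sigma_\ell,\qquad \nu_L=(L-1)2^{L+1}+2 .
\]
So even this scalar system admits only a polynomial rate at each depth.\qedwhite
\end{Example}

\begin{Example}
The Bloch equation $\dot x=-x+x_*+u\times x$, with $|x_*|_2=1$, is contractive on the unit ball of $\R^3$. Each input field is, up to sign, the bracket of the other two. Thus (R1) and (R2) alone produce active brackets of every level, and the bound on $\nu_L$ in Corollary~\ref{cor:depth} is attained.\qedwhite
\end{Example}

\section{Norms adapted to the weights}\label{sec:norms}

Fix $\varepsilon\in(0,1)$ and a positive integer $p$. Let $q$ be a large parameter, and put
\[
\Lambda:=q^\varepsilon,\qquad h_\ell:=q^{-\sigma_\ell},\qquad\text{so that }h_0<\dots<h_L=1 .
\]
Constants may depend on the system and on $a,\varepsilon,p$, but not on $q$, the excitation or the cascade. From now on we slow time down by the factor $\Lambda$, so the dynamics is $\dot x=\Lambda^{-1}F(x,u)$. Cascades can be rescaled in the same way, so $E$, $\mathcal R$ and $\mathcal O$ are unchanged.

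Let $\T$ be the free associative algebra on $e_0,\dots,e_m$, modulo words longer than $p$. Let $\mathfrak g\subset\T$ be the Lie algebra generated by the letters, and let $\G:=\exp\mathfrak g$; see~\cite{Reut}. For $g=\sum_Ig_Ie_I$, where $I$ runs over words, define the submultiplicative norms
\[
|g|_\ell:=\sum_Ih_\ell^{-|I|}|g_I|,\qquad |g|:=|g|_L .
\]
If $g$ has constant term zero, then $|g|_{\ell'}\le(h_\ell/h_{\ell'})|g|_\ell$ for $\ell'\ge\ell$. If $g$ has constant term one, then $g^{-1}=\sum_{j\le p}(1-g)^j$, so a bound on $g$ gives a bound on $g^{-1}$.

For a signal $k:\R\to\T$ with constant term zero, let $S_k(s,t)$ solve $\partial_tS_k=S_kk(t)$ with $S_k(s,s)=1$. Then $\partial_sS_k=-k(s)S_k$ and $S_k(t,s)=S_k(s,t)^{-1}$. Also $|S_k(s,t)-1|_\ell\le\sum_{j=1}^p(|t-s|\sup|k|_\ell)^j$. If $k$ takes values in $\mathfrak g$, then $S_k$ takes values in $\G$. To an excitation we associate $v:=e_0+\sum_iu_ie_i$. The \emph{signature} of $u$ on $[0,\tau]$ is $S:=S_v(0,\tau)$.

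Let $g\mapsto D_g$ be the linear map that sends $e_{j_1}\cdots e_{j_k}$, $k\le p$, to the differential operator $\Lambda^{-k}f_{j_1}\cdots f_{j_k}$. Then $D_b=\Lambda^{-\deg b}f_b$ if $\deg b\le p$. By Lemma~\ref{lem:basic}(a), uniformly on $\Omega$ and in $\vartheta\in\mathcal O$,
\begin{equation}\label{eq:hom}
D_gD_{g'}\vartheta=D_{gg'}\vartheta+O(\Lambda^{-p}|g||g'|).
\end{equation}
For bounded $\tau$, iterating $\frac{d}{dt}\vartheta(x(t))=(D_{v(t)}\vartheta)(x(t))$ gives the Chen--Fliess expansion
\begin{equation}\label{eq:CF}
\vartheta(x(\tau))=(D_S\vartheta)(x(0))+O(\Lambda^{-p}).
\end{equation}

Let $\m_\ell\subset\mathfrak g$ be the span of the brackets of level $\ell$. Give it the norm $\|\cdot\|_\ell$ whose unit ball is the convex hull of
\[
\{\pm q^{-w(b)}b:\ b\text{ has level }\ell,\ \deg b\le p\}.
\]
The rule $e_j\cdot Y:=[e_j,Y]$ extends to an action of $\T$ on $\m_\ell$. We have $g\cdot Y=[g,Y]$ for $g\in\mathfrak g$, and $g\cdot Y=gYg^{-1}$ for $g\in\G$.

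\begin{Lemma}\label{lem:norms}
For $Y,Y'\in\m_\ell$ and $g\in\T$,
\begin{equation}\label{eq:norms}
|Y|_\ell\le C\|Y\|_\ell,\qquad
\|g\cdot Y\|_\ell\le|g|_\ell\|Y\|_\ell,\qquad
\|[Y,Y']\|_{\ell+1}\le\frac{h_\ell}{h_{\ell+1}}\|Y\|_\ell\|Y'\|_\ell ,
\end{equation}
where $\ell<L$ in the last inequality. If $s:=\sum_i\|Y_i\|_\ell$ is bounded, then, for any number of factors,
\begin{equation}\label{eq:BCH}
e^{Y_1}\cdots e^{Y_k}=\exp(Y_1+\dots+Y_k+R),\qquad\|R\|_\ell\le Cs^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Induction on the rules gives $w(b)\ge\sigma_\ell\deg b$ at level $\ell$, which proves the first inequality. The second and third restate (R3) and (R2). The first two imply $\|[Y,Y']\|_\ell\le C\|Y\|_\ell\|Y'\|_\ell$. By the Baker--Campbell--Hausdorff formula in Dynkin's form, the part of degree $j$ of the logarithm in~\eqref{eq:BCH} is a combination of the $j$-fold brackets of the $Y_i$, with coefficients bounded in terms of $j$. Its norm is at most $Cs^j$, and only $j\le p$ occurs.
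\end{proof}

\section{Approximating cascades}\label{sec:upper}

This section proves the upper bound on the error. Fix a finite $\nu\le\nu(a)$, and take $p\ge\nu/\varepsilon$. A quantity is \emph{negligible} if it is $O(q^{-A})$ for every $A$, uniformly in the excitations. A function on $\R$ is \emph{$h$-smooth} if its $j$th derivative is bounded by $C_jh^{-j}$ for every $j\ge0$.

Fix $\psi\in C_c^\infty(0,1)$ with integral one, and let $\psi_h(\tau):=\psi(\tau/h)/h$ and $\chi(\tau):=\int_{|\tau|}^\infty\psi$. We first attach some auxiliary signals to each excitation, in a way that commutes with time shifts. We then show that a cascade can compute enough of them.

\subsection{Averaging}

We define $k_\ell(t)\in\mathfrak g$ and $r_\ell(t)\in\m_\ell$, for $0\le\ell\le L$, such that
\begin{equation}\label{eq:kr}
|k_\ell|_\ell\le C/h_\ell,\qquad\|r_\ell\|_\ell\le C/h_\ell .
\end{equation}
Start with $k_0:=e_0$ and $r_0:=\sum_iu_ie_i$. Given $k=k_\ell$, $r=r_\ell$ and $h=h_\ell$, put
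\[
X_\ell(t):=\int_0^\infty\!\chi(\tau/h)\,S_k(t,t-\tau)\cdot r(t-\tau)\diff\tau,\qquad
\bar r(t):=\int_0^\infty\!\psi_h(\tau)\,S_k(t,t-\tau)\cdot r(t-\tau)\diff\tau .
\]
By~\eqref{eq:norms}, $\|X_\ell\|_\ell\le C$ and $\|\bar r\|_\ell\le C/h$. With $X=X_\ell$, define
\begin{equation}\label{eq:next}
k_{\ell+1}:=k+\bar r,\qquad
r_{\ell+1}:=\sum_{j\ge1}\ad_X^j\Big(\frac r{j!}-\frac{r-\bar r}{(j+1)!}\Big).
\end{equation}
We have $|k_{\ell+1}|_\ell\le C/h$. Each term of $r_{\ell+1}$ has the form $[X,Y]$ with $\|Y\|_\ell\le C/h$. Hence~\eqref{eq:kr} holds at level $\ell+1$.

Differentiation gives $\dot X=r-\bar r+[X,k]$. Substituting this in $(\frac d{dt}e^X)e^{-X}=\sum_{j\ge0}\ad_X^j\dot X/(j+1)!$ yields
\[
\tfrac d{dt}e^{X_\ell}=e^{X_\ell}(k_\ell+r_\ell)-(k_{\ell+1}+r_{\ell+1})e^{X_\ell}.
\]
Therefore $K:=e^{X_{L-1}}\cdots e^{X_0}\in\G$ satisfies
\begin{equation}\label{eq:K}
\dot K=Kv-(k_L+r_L)K,\qquad|K|\le C .
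\end{equation}

\subsection{Smoothing}

The signal $k_\ell$ varies too quickly to be recorded by layer $\ell+1$. We remove the fast variation by a change of frame. We construct $P_\ell(t)\in\T$, with constant term one and $|P_\ell|\le C$, such that
\[
\hat k_\ell:=P_\ell^{-1}(k_\ell P_\ell+\dot P_\ell)\quad\text{is $h_\ell$-smooth.}
\]
Take $P_0:=1$. Given $P=P_\ell$, write $\hat k=\hat k_\ell$ and $h=h_\ell$, and put
\[
\hat r:=P^{-1}r_\ell P,\qquad\tilde k=\tilde k_\ell:=P^{-1}(k_{\ell+1}P+\dot P).
\]
Then $|\hat r|\le C$. Since $S_{\hat k}(s,t)=P(s)^{-1}S_{k_\ell}(s,t)P(t)$, we have
\begin{align}
(P^{-1}X_\ell P)(t)&=\int_{-\infty}^t\chi\Big(\frac{t-s}h\Big)S_{\hat k}(t,s)\,\hat r(s)\,S_{\hat k}(s,t)\diff s,\label{eq:Xhat}\\
\tilde k(t)&=\hat k(t)+\int_{-\infty}^t\psi_h(t-s)\,S_{\hat k}(t,s)\,\hat r(s)\,S_{\hat k}(s,t)\diff s.\label{eq:ktilde}
\end{align}
In particular $|\tilde k|\le C$. With $h_+:=h_{\ell+1}$, define
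\begin{equation}\label{eq:Pi}
\Pi_j(t):=\int\psi_{h_+}^{(j)}(\tau)\,S_{\tilde k}(t,t-\tau)\diff\tau,\qquad P_{\ell+1}:=P\Pi_0 .
\end{equation}
Here $\Pi_0$ is bounded and has constant term one. For $j\ge1$ the kernel has integral zero, so $|\Pi_j|\le C_jh_+^{1-j}$.

Let $G:=\psi_{h_+}*S_{\tilde k}(0,\cdot)$. Then $G^{(j)}(t)=S_{\tilde k}(0,t)\Pi_j(t)$, so $y_j:=G^{-1}G^{(j)}=\Pi_0^{-1}\Pi_j$. It follows that
\begin{equation}\label{eq:khat}
\hat k_{\ell+1}=\Pi_0^{-1}(\tilde k\Pi_0+\dot\Pi_0)=y_1=\Pi_0^{-1}\Pi_1 .
\end{equation}
The identity $\dot y_j=y_{j+1}-y_1y_j$ now shows that $\hat k_{\ell+1}$ is $h_+$-smooth.

\subsection{Choosing the layers}

Each layer will be a bank of damped oscillators.

\begin{Lemma}\label{lem:bank}
Let $q^{-C}\le h\le T\le q^C$, $\omega_j:=2\pi j/(\Lambda T)$ and $J:=\Lambda^2T/h$. For a scalar signal $d$ with $|d|\le C$, let $\zeta_j$ be the bounded solution of
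\[
\dot\zeta_j=(-1/T+\mathrm i\omega_j)\zeta_j+d,\qquad|j|\le J .
\]
If $\max_j|\zeta_j(0)|$ is negligible, then so is $\int_0^\infty\beta(\tau)d(-\tau)\diff\tau$, uniformly over $h$-smooth kernels $\beta$ with given constants $C_j$ and support in $[-3T,3T]$.
\end{Lemma}

\begin{proof}
Extend the $h$-smooth function $e^{\tau/T}\beta(\tau)$ with period $\Lambda T$. Its Fourier coefficients satisfy $|c_j|\le C_i(1+h|\omega_j|)^{-i}$ for all $i$. Hence $\sum_{|j|>J}|c_j|\le C_iJ\Lambda^{-i}$ for $i\ge2$, which is negligible. On $[0,\infty)$ the extra periodic copies lie beyond $(\Lambda-3)T$. So $\beta$ differs negligibly in $L^1(0,\infty)$ from $\sum_{|j|\le J}c_je^{(-1/T+\mathrm i\omega_j)\tau}$. The integral of this sum against $d(-\tau)$ is $\sum_jc_j\zeta_j(0)$.
\end{proof}

The static maps come from the following observation. Let $y(u)$ be a bounded real function of the excitation, and let $Z(u)$ be a vector. Suppose that $|y(u)-y(u')|\le\delta$ whenever $|Z(u)-Z(u')|\le e^{-q}$. Then
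\begin{equation}\label{eq:ext}
\phi(Z):=\inf_{u'}\big\{y(u')+2e^q(\sup|y|)\,|Z-Z(u')|\big\}
\end{equation}
is Lipschitz, and $y(u)-\delta\le\phi(Z(u))\le y(u)$ for every $u$.

Suppose that layers $1,\dots,\ell$ have been chosen. Call two excitations \emph{$\ell$-close} if their vectors $(u,z_1,\dots,z_\ell)(0)$ are within $e^{-q}$ of each other. Call a bounded signal \emph{$\ell$-known} if its values at time $0$ differ negligibly for $\ell$-close excitations. By~\eqref{eq:ext} and time invariance, an $\ell$-known signal equals a continuous function of $(u,z_1,\dots,z_\ell)$ at all times, up to a negligible error. An $\ell$-known signal remains known when further layers are added.

We choose the layers so that $P_\ell$, $\hat k_\ell$ and $r_\ell$ are $\ell$-known. This is clear for $\ell=0$. Suppose that it holds for some $\ell<L$. Then $\hat k$ and $\hat r$ are $\ell$-known. Approximate each of their coordinates by a static map, and feed it to a bank as in Lemma~\ref{lem:bank}, with $h=h_\ell$ and $T=\Lambda^2h_{\ell+1}$. Written in real coordinates, these banks form layer $\ell+1$, and
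\begin{equation}\label{eq:order}
\dim z_{\ell+1}\le Cq^{a_{\ell+1}+4\varepsilon}.
\end{equation}

Let $u,u'$ be $(\ell+1)$-close, and mark the signals of $u'$ by primes. Lemma~\ref{lem:bank} applies to every coordinate $d$ of $\hat k-\hat k'$ and of $\hat r-\hat r'$. In the first case $d$ is itself $h$-smooth. We may then take $\beta(\tau)$ to be $d(-\tau)$ times a nonnegative cutoff equal to one on $[0,2T]$. Thus $\int_{-2T}^0d^2$ is negligible. Since $|\dot d|\le C/h$, it follows that $\hat k-\hat k'$ is negligible on $[-2T,0]$.

Now compare~\eqref{eq:Xhat} at $t=0$, and~\eqref{eq:ktilde} at $t\in[-T,0]$, for the two excitations. Replacing $S_{\hat k'}$ by $S_{\hat k}$ causes a negligible error. What remains are integrals over $s\le0$ of coordinates of $\hat r-\hat r'$ against kernels that are $h$-smooth, up to a factor $1/h$. These are negligible by Lemma~\ref{lem:bank}. Hence $X_\ell$ is $(\ell+1)$-known, and
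\begin{equation}\label{eq:record}
\tilde k_\ell-\tilde k_\ell'\ \text{ is negligible on }[-\Lambda^2h_{\ell+1},0].
\end{equation}
By~\eqref{eq:Pi} and~\eqref{eq:khat}, $P_{\ell+1}$ and $\hat k_{\ell+1}$ are $(\ell+1)$-known. So is $\bar r=P(\tilde k-\hat k)P^{-1}$, and so is $r_{\ell+1}$ by~\eqref{eq:next}. This completes the construction of the $L$ layers.

\subsection{The error bound}

Let $u,u'$ be $L$-close. We show that
\begin{equation}\label{eq:goal}
|H(\gamma_u(0))-H(\gamma_{u'}(0))|\le C\Lambda^2q^{-\nu}.
\end{equation}
The argument is a higher-order version of the residual bound in~\cite[Theorem~2]{MC}.

Put $M:=P_{L-1}^{-1}K$, $\xi:=K^{-1}\cdot r_L$ and $\tilde k:=\tilde k_{L-1}$. Then $M$ is $L$-known and $\|\xi\|_L\le C$. By~\eqref{eq:K}, $\dot M=M(v-\xi)-\tilde kM$, so $S_{v-\xi}(s,t)=M(s)^{-1}S_{\tilde k}(s,t)M(t)$. Define
\[
\Gamma(t):=S_{v-\xi}(t,0)\,S_{v'-\xi'}(0,t)
=M(t)^{-1}\big[S_{\tilde k}(t,0)\,M(0)M'(0)^{-1}S_{\tilde k'}(0,t)\big]M'(t).
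\]
The first expression shows that $\Gamma(t)\in\G$. On $[-\Lambda^2,0]$, all factors in the square brackets are bounded by powers of $q$. By~\eqref{eq:record} and since $M$ is $L$-known, their product differs negligibly from $1$. Hence $|\Gamma|\le C$ on this interval. Differentiating the first expression gives
\[
v\Gamma+\dot\Gamma-\Gamma v'=Y\Gamma,\qquad Y:=\xi-\Gamma\cdot\xi',\qquad\|Y\|_L\le C .
\]

For $t\le0$, let $\vartheta_t\in\mathcal O$ map the state at time $t$ to the output at time $0$ under $u'$. Then $\partial_t\vartheta_t=-D_{v'(t)}\vartheta_t$. Put $I(t):=(D_{\Gamma(t)}\vartheta_t)(\gamma_u(t))$. By~\eqref{eq:hom}, for almost every $t\in[-\Lambda^2,0]$,
\[
\dot I=\big((D_vD_\Gamma+D_{\dot\Gamma}-D_\Gamma D_{v'})\vartheta_t\big)(\gamma_u(t))
=(D_YD_\Gamma\vartheta_t)(\gamma_u(t))+O(\Lambda^{-p}).
\]
Write $Y=\sum_bc_bq^{-w(b)}b$, with $b$ of level $L$ and $\sum|c_b|\le C$. Since $\gamma_u(t)\in\mathcal R$, the inactive brackets contribute nothing, by Lemma~\ref{lem:basic}(b). The active ones have $w(b)\ge\nu$. Thus $|\dot I|\le Cq^{-\nu}$.

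Clearly $I(0)=H(\gamma_u(0))$. We also have $\vartheta_t(\gamma_{u'}(t))=H(\gamma_{u'}(0))$. So Lemma~\ref{lem:basic}(a) and the convexity of $\Omega$ give $I(-\Lambda^2)=H(\gamma_{u'}(0))+O(e^{-\eta\Lambda})$. This proves~\eqref{eq:goal}.

By~\eqref{eq:ext} there is a readout $\phi_{L+1}$ with error at most $Cq^{-\nu+2\varepsilon}$, for all excitations and all times. Take $q=N^{1/(1+5\varepsilon/\min_\ell a_\ell)}$. Then~\eqref{eq:order} gives $\dim z_\ell\le N^{a_\ell}$ for large $N$. Letting $\varepsilon\to0$ and $\nu\uparrow\nu(a)$ shows that the lower limit in Theorem~\ref{thm:main} is at least $\nu(a)$.

\section{Excitations hidden from a cascade}\label{sec:lower}

We now construct, for any cascade, two excitations that lead to exactly the same state of the cascade but to different outputs of the system.

\subsection{Two topological facts}

A \emph{continuum} is a compact connected subset of a Euclidean space. We use two classical results. The Borsuk--Ulam theorem~\cite{Mat} states that a continuous map from the sphere $\mathbb S^D$ to $\R^D$ identifies a pair of antipodal points. Browder's theorem~\cite{Browder} states that if $Q$ is a closed cube and $\Phi:[-1,1]\times Q\to Q$ is continuous, then $\{(s,x):\Phi(s,x)=x\}$ contains a continuum that meets both $s=-1$ and $s=1$.

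\begin{Lemma}\label{lem:top}
Let $\K_j$ be continua with marked points $\pi_j^-,\pi_j^+$.

(a) Let $\Psi:\K_0\times\dots\times\K_d\to\R^d$ be continuous. Suppose that $\pm\Psi_j\ge0$ whenever the argument in $\K_j$ is $\pi_j^\pm$, for $j=1,\dots,d$. Then $\Psi^{-1}(0)$ contains a continuum whose projection on $\K_0$ contains $\pi_0^-$ and $\pi_0^+$.

(b) Let $V:\K_1\times\dots\times\K_B\to\R^d$ be continuous, with $B>2d+1$. Then $V$ is constant on a continuum that contains two points $x,x'$ with $\{x_j,x_j'\}=\{\pi_j^-,\pi_j^+\}$ for all but at most $2d+1$ indices $j$.
\end{Lemma}

\begin{proof}
Extend the maps continuously to the ambient space. Join $\pi_j^-$ to $\pi_j^+$ by a path, parametrized by $[-1,1]$, in the $\delta$-neighborhood of $\K_j$. It suffices to prove each claim on the product of these paths, up to an error in $\Psi$ or $V$ that tends to zero with $\delta$. A subsequence of the resulting continua then converges, in the Hausdorff metric, to the required one. We may therefore work on a cube.

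(a) Apply Browder's theorem to the nearest-point projection of $x-\Psi(s,x)$ onto $[-1,1]^d$. At a fixed point, either $\Psi_j=0$, or $x_j=\pm1$ and $\pm\Psi_j\le0$. In the latter case, the sign condition and uniform continuity give $\Psi_j=o(1)$.

(b) Let $D:=2d+1$. The $D$-skeleton of $[-1,1]^B$ consists of the points with at most $D$ coordinates different from $\pm1$. It is symmetric and $(D-1)$-connected. Extending over hemispheres, one dimension at a time, gives an odd continuous map $\iota$ from $\mathbb S^D$ to the skeleton.

Cover $\R^d$ by open sets of diameter less than $\delta$, with no point in more than $d+1$ of them. The components of their preimages under $V\circ\iota$ form an open cover of the sphere, again with no point in more than $d+1$ sets. Take a finite subcover, a subordinate partition of unity $(\lambda_i)$, and points $y_i\in\R^D$ such that any $2d+2$ or fewer are affinely independent. The Borsuk--Ulam theorem gives $s$ with $\sum\lambda_i(s)y_i=\sum\lambda_i(-s)y_i$. Hence $\lambda_i(s)=\lambda_i(-s)$ for all $i$, so $s$ and $-s$ lie in a common component. A path in this component is mapped by $\iota$ to a path from $\iota(s)$ to $-\iota(s)$, along which $V$ varies by less than $\delta$.
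\end{proof}

\subsection{Hidden families}

Fix a cascade with $\dim z_\ell\le N^{a_\ell}$, and put $q:=N^{1+\varepsilon}$. Then $\dim z_{\ell+1}=o(h_{\ell+1}/h_\ell)$ as $N\to\infty$.

A \emph{family} is a collection of $U$-valued step functions, on a fixed partition of a fixed interval, whose values depend continuously on a parameter in a continuum. Given an initial state of layers $1,\dots,\ell$, a family is \emph{$\ell$-hidden} if all its members drive these layers to the same final state. We concatenate such families by choosing each one for the state left by its predecessors. The result is an $\ell$-hidden family, parametrized by the product of the continua.

\begin{Lemma}\label{lem:hidden}
For $0\le\ell\le L$ there are $c_\ell,\tau_\ell>0$ such that the following holds for all large $N$, uniformly in the cascade. For every initial state and every $Y\in\m_\ell$ with $\|Y\|_\ell\le c_\ell$, there is an $\ell$-hidden family of duration at most $\tau_\ell h_\ell$ with signatures
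\[
S=e^{\alpha Y}g,
\]
where $g\in\G$ is constant and $\alpha$ is a continuous function of the parameter with range $[-1,1]$.
\end{Lemma}

Note that $g$ is the signature of a member of the family, so $|g|_\ell$ and $|g^{-1}|_\ell$ are bounded.

\begin{proof}
Call this statement $(\mathrm{II}_\ell)$. Let $\mathcal Y_\ell$ be the set of elements $q^{-w(b)}b$, where $b$ has level $\ell$, has degree at most $p$, and was last produced by (R1) or (R2). We also use an approximate statement.

\smallskip\noindent
$(\mathrm I_\ell)$ There are $c,C>0$ such that for every $\delta\in(0,1)$, all large $N$, every initial state and every $Y\in\mathcal Y_\ell$, there is an $\ell$-hidden family of duration at most $\delta h_\ell$ with
\[
S=\exp(\alpha Y+R)\,g,\qquad|\alpha|\le C\delta,\qquad\|R\|_\ell\le C\delta^2,\qquad|g-1|_\ell\le C\delta .
\]
Here $g\in\G$ is constant, and $\alpha$ takes both values $\pm c\delta$.

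\smallskip\noindent
\emph{Proof of $(\mathrm I_0)$.} Here $Y=h_0e_i$, and there is nothing to hide. On $[0,\delta h_0]$ take $u_i\equiv s\in[-1,1]$, with the other inputs zero. Then $S=\exp(\delta h_0(e_0+se_i))$. Let $g:=\exp(\delta h_0e_0)$. The logarithm of $Sg^{-1}$ is $s\delta Y$ plus brackets of degree at least two in $\delta h_0e_0$ and $s\delta h_0e_i$, each containing $e_i$. Their norm in $\m_0$ is $O(\delta^2)$.

\smallskip\noindent
\emph{Proof that $(\mathrm I_\ell)$ implies $(\mathrm{II}_\ell)$.} The signatures of step inputs span $\T$. Indeed, their span is an algebra containing $\exp(tv)$ for all constant inputs and all $t\ge0$, so it contains every letter. They still span $\T$ after multiplication on the left by a fixed signature. By extending an input repeatedly, we thus obtain a single step input, independent of $q$, some of whose initial segments have signatures forming a basis of $\T$.

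Multiply its time axis by $h_\ell$. Call the result $u^*$, and call the signatures of those segments $s_j$. Then $|s_j|_\ell\le C$, and each $h_\ell^{|I|}e_I$ is a combination of the $s_j$ with bounded coefficients. The unit ball of $\m_\ell$ is the convex hull of the vectors $\pm h_\ell^{|I|}e_I\cdot Y'$, $Y'\in\mathcal Y_\ell$. So the vectors $s_j\cdot Y'$ have bounded norm, and every unit vector is a combination of them with bounded coefficients. Choose among them a basis $Y_1,\dots,Y_d$ of $\m_\ell$ whose determinant has maximal absolute value. By Cramer's rule, the coordinates of any $W\in\m_\ell$ in this basis are at most $C\|W\|_\ell$.

For each $Y_i=s_j\cdot Y'$, insert into $u^*$, at the end of the $j$th segment, the family that $(\mathrm I_\ell)$ provides for $Y'$. This gives an $\ell$-hidden family of duration $O(h_\ell)$. In its signature, move all constant factors to the right. The $i$th exponential is conjugated by an element within $C\delta$ of $s_j$ in the norm $|\cdot|_\ell$. By Lemma~\ref{lem:norms},
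\[
S=\exp\Big(\sum_{i=1}^d\alpha_iY_i+R\Big)g,\qquad\|R\|_\ell\le C\delta^2,
\]
where $g$ is constant and $\alpha_i$ depends only on the $i$th parameter.

Add a parameter $\alpha\in\K_0:=[-1,1]$, and let $\Psi$ be the coordinate vector of $\log(Sg^{-1})-\alpha Y$. Where $\alpha_i=\pm c\delta$, we have $\pm\Psi_i\ge c\delta-C\delta^2-C\|Y\|_\ell$. This is positive once we fix $\delta$ small and then $c_\ell$ small. Lemma~\ref{lem:top}(a) gives the required family.

\smallskip\noindent
\emph{Proof that $(\mathrm{II}_\ell)$ implies $(\mathrm I_{\ell+1})$.} Let $\rho:=h_{\ell+1}/h_\ell$, and let $W\in\mathcal Y_{\ell+1}$ come from the bracket $[b,b']$. For a small constant $\lambda>0$, put $Y:=\lambda q^{-w(b)}b$ and $Y':=\lambda q^{-w(b')}b'$. Then $[Y,Y']=\lambda^2W/\rho$.

Concatenate four families from $(\mathrm{II}_\ell)$, with constant factors $g_1,\dots,g_4$ and with directions
\[
Y,\qquad g_1^{-1}\cdot Y',\qquad(g_1g_2)^{-1}\cdot Y,\qquad(g_1g_2g_3)^{-1}\cdot Y' .
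\]
These directions are admissible if $\lambda$ is small. The signature is $e^{\alpha_1Y}e^{\alpha_2Y'}e^{\alpha_3Y}e^{\alpha_4Y'}g_1g_2g_3g_4$. Apply Lemma~\ref{lem:top}(a) with $\Psi=\alpha_1+\alpha_3$. It restricts the first and third parameters to a continuum $\mathcal P$ on which $\theta:=\alpha_1=-\alpha_3$ has range $[-1,1]$. In the same way, restrict the other two to a continuum $\mathcal P'$ on which $\theta':=\alpha_2=-\alpha_4$ has range $[-1,1]$. Call the resulting family a \emph{block}. Its signature is
\[
\exp(\theta\theta'[Y,Y']+R)\,g_1g_2g_3g_4,\qquad\|R\|_{\ell+1}\le C\rho^{-2}.
\]
The bound holds because $R$ consists of brackets of $[Y,Y']$ with one or more further copies of $Y,Y'$, and $|Y|_{\ell+1},|Y'|_{\ell+1}\le C/\rho$.

Concatenate $B:=\lfloor\delta\rho/(4\tau_\ell)\rfloor$ blocks, with parameters $x\in\prod_j\mathcal P_j$ and $y\in\prod_j\mathcal P_j'$. The total duration is at most $\delta h_{\ell+1}$. So all partial products of the constant factors are within $C\delta$ of $1$ in the norm $|\cdot|_{\ell+1}$. Once $\rho\ge1/\delta$, Lemma~\ref{lem:norms} gives
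\begin{equation}\label{eq:blocks}
S=\exp\big(Q(x,y)[Y,Y']+R\big)g,\qquad Q(x,y):=\sum_{j=1}^B\theta_j(x_j)\theta_j'(y_j),\qquad\|R\|_{\ell+1}\le C\delta^2 .
\end{equation}

It remains to hide this family from layer $\ell+1$. The states of the first $\ell$ layers at the start of each of the $4B$ pieces do not depend on any parameter. During a piece, the input to layer $\ell+1$ therefore depends only on the parameter of that piece. Since this layer is linear, its final state has the form $V_1(x)+V_2(y)$, with $V_1,V_2$ continuous.

Apply Lemma~\ref{lem:top}(b) to $V=(V_1,V_2)$ and $\K_j=\mathcal P_j\times\mathcal P_j'$, marking points where $\theta_j=\theta_j'=\pm1$. We obtain a continuum $\mathcal C$ and two points $(x,y),(\bar x,\bar y)$ in it. For large $N$ the number of exceptional indices is at most $4\dim z_{\ell+1}+1\le B/4$. Let $\mathcal C_1,\mathcal C_2$ be the two projections of $\mathcal C$. Then $V_1+V_2$ is constant on the whole \emph{product} $\mathcal C_1\times\mathcal C_2$, so this continuum parametrizes an $(\ell+1)$-hidden family. On the other hand,
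\begin{align*}
Q(x,y)-Q(\bar x,y)-Q(x,\bar y)+Q(\bar x,\bar y)
&=\sum_j\big(\theta_j(x_j)-\theta_j(\bar x_j)\big)\big(\theta_j'(y_j)-\theta_j'(\bar y_j)\big)\\
&\ge4\cdot\tfrac34B-4\cdot\tfrac14B=2B .
\end{align*}
Hence the range of $Q$ on $\mathcal C_1\times\mathcal C_2$ contains an interval of length $B$. Let $Q_0$ be its center. Since $|Q|\le B$, we can use~\eqref{eq:BCH} to absorb $\exp(Q_0[Y,Y'])$ into the factor $g$ in~\eqref{eq:blocks}. This proves $(\mathrm I_{\ell+1})$ for $W$, with $\alpha=\lambda^2(Q-Q_0)/\rho$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

If $\nu(a)=\infty$, nothing is left to prove. Otherwise let $b$ be an active bracket of level $L$ and weight $\nu=\nu(a)$. Choose $\vartheta\in\mathcal O$ and $x_*=\gamma_{u^0}(0)$ with $(f_b\vartheta)(x_*)\ne0$. Take $p>\deg b+\nu/\varepsilon$.

Apply Lemma~\ref{lem:hidden} with $\ell=L$ and $Y=c_Lq^{-\nu}b$, starting from the state of the cascade at time $0$ under $u^0$. Define two excitations as follows. Both equal $u^0$ before time $0$. They then follow members of the hidden family with $\alpha=1$ and $\alpha=0$, respectively. After that they coincide, and begin with the input that defines $\vartheta$.

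From the end of the hidden family onward, the cascade has the same output under both excitations. By~\eqref{eq:CF}, the outputs of~\eqref{eq:sys} at the end of the input defining $\vartheta$ differ by
\[
(D_{(e^Y-1)g}\vartheta)(x_*)+O(\Lambda^{-p})
=c_Lq^{-\nu}\Lambda^{-\deg b}\big((f_b\vartheta)(x_*)+O(\Lambda^{-1})\big)+O(\Lambda^{-p}).
\]
Here we used that $(e^Y-1)g-Y$ consists of words longer than $\deg b$, with coefficients $O(q^{-\nu})$. By the choice of $p$, the last error term is of smaller order. The error of the cascade is at least half of this difference for one of the two excitations. Since the supremum in~\eqref{eq:E} may be taken over all excitations, for large $N$ we get
\[
E(N^{a_1},\dots,N^{a_L})\ge c\,N^{-(1+\varepsilon)(\nu+\varepsilon\deg b)} .
\]
Letting $\varepsilon\to0$ shows that the upper limit in Theorem~\ref{thm:main} is at most $\nu(a)$. Together with Section~\ref{sec:upper}, this proves the theorem.\qed

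\section{Discussion}

For smooth, contractive, control-affine systems, the tradeoff between the accuracy of a cascade of LTI systems and the orders of its blocks is governed by a list of weighted Lie brackets. Each additional layer more than doubles the error exponent. Still, one active bracket of level $L$ is enough to restrict every cascade of depth $L$ to a polynomial rate, whatever static maps it uses.

Several questions remain. Theorem~\ref{thm:main} leaves a factor $N^{o(1)}$ undetermined, and its constants are not uniform in the depth. The static maps in~\eqref{eq:ext} may have very large Lipschitz constants, and we do not count the cost of evaluating them. The error is a worst case over all bounded periodic excitations. The exponent can only increase, and may well do so, if the excitations are restricted to be sinusoidal or to have bounded derivatives. It would also be interesting to treat systems that are only weakly contractive, such as the ribosome flow model with more than two sites.

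\end{document}
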